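# A SHORT PROOF OF STRAUCH'S OPTIMALITY THEOREM

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Let $S$ and $A$ be non-empty Borel sets, whose elements are called *states* and *actions*. Action $a$ at state $s$ leads to a state $t$ with distribution $q(\cdot\mid s,a)$ and pays $r(s,a,t)$, where $q$ and $r$ are Borel. A *policy* $\pi=(\pi_1,\pi_2,\dots)$ draws the $n$th action from a Borel conditional probability $\pi_n(\cdot\mid h_n)$, where $h_n=(s_1,a_1,\dots,s_n)$ is the history so far. The return of $\pi$ from $s_1=s$, and the optimal return, are

$$I(\pi)(s)=E^\pi_s\sum_{n\ge1}\beta^{n-1}r(s_n,a_n,s_{n+1}),\qquad v^*=\sup_\pi I(\pi).$$

A policy is *semi-Markov* if $a_n=f_n(s_1,s_n)$, *Markov* if $a_n=f_n(s_n)$, and *stationary*, written $f^{(\infty)}$, if $a_n=f(s_n)$. These functions are Borel, and no randomization is used. A policy is *optimal* if $I(\pi)=v^*$ everywhere. For a probability $p$ on $S$, it is *$(p,\epsilon)$-optimal* if $I(\pi)\ge v^*-\epsilon$ $p$-almost everywhere.

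We treat the three cases of Strauch [15].

(a) *The discounted case* (D). Here $r$ is bounded and $0\le\beta<1$.

(b) *The positive bounded case* (P). Here $\beta=1$, $r\ge0$, and both $r$ and $v^*$ are bounded.

(c) *The negative case* (N). Here $\beta=1$ and $r\le0$. Returns may equal $-\infty$.

Put $T_au(s)=\int[r(s,a,t)+\beta u(t)]\,dq(t\mid s,a)$. Our aim is a short proof of the central result of [15], which consists of its Theorems 7.1, 8.1, 8.2 and 8.3.

THEOREM (Strauch). *In each of the cases D, P, N:*

(i) *$v^*$ is absolutely measurable.*

(ii) *For every $p$ and every $\epsilon>0$ there is a $(p,\epsilon)$-optimal policy. It may be taken stationary in D, semi-Markov in P, and Markov in N.*

(iii) *$v^*=\sup_aT_av^*$ at every state. In D this equation has no other bounded solution, and in P no non-negative solution is anywhere smaller than $v^*$.*

*In the cases D and N:*

(iv) *If some policy is optimal, then some stationary policy is optimal.*

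The negative case is the hard one, because the finite stage optimal returns need not converge to $v^*$ ([15], Example 6.1). Strauch shows that the laws of play form a Borel set of measures, selects good laws, and factors them into a policy. He then removes the dependence on the past, removes the randomization, and merges countably many Markov policies. For D he appeals to Blackwell [4]. Later developments of this method are described by Yu [16].

Shreve and Bertsekas ([14], and [3], Chapter 9), in a more general model, replace laws of play by sequences of marginals. They too need spaces of measures, disintegration, and a reduction to random Markov policies. They also need the theorem that integration preserves semianalytic functions ([3], Proposition 7.48). Given that theorem, D alone has a short contraction proof [11], while the corresponding iteration in N is transfinite [12].

Our proof uses none of these tools. We write down one Borel family of policies, indexed by arrays of rational polynomials, which reproduces the return of any policy almost everywhere for any given initial distribution (Section 4). At each state we select a nearly optimal pair, made of a first action and a continuation from this family. We keep the action and discard the continuation (Section 5). Acting in this way at every stage is already non-random and Markov, and it remains only to add up the errors (Section 6).

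The only result quoted beyond basic measure theory is the classical projection and selection theorem, which the earlier proofs also use. Nothing from [15] is assumed. The sources of the individual ideas are given in Section 7. The letters D, P, N after a heading show the cases to which it applies.

**2. Measurability and selection.** A *Borel set* means a Borel subset of a complete separable metric space. Each is Borel isomorphic to a Borel subset of $[0,1]$, so we assume $S,A\subset[0,1]$. We also fix $a_0\in A$.

A set or map is *absolutely measurable* if it is measurable for the completion of every probability $m$, and integrals refer to that completion. An absolutely measurable map between Borel sets is Borel off a Borel $m$-null set. Integrating a jointly Borel function, bounded above, against a Borel conditional probability gives a Borel function of the remaining variables.

We use the theorem of Lusin, Jankov and von Neumann in the following form ([10], Theorems 18.1 and 21.10).

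*If $X,Y$ are Borel sets and $B\subset X\times Y$ is Borel, then the projection $C$ of $B$ on $X$ is absolutely measurable, and some absolutely measurable map $C\to Y$ has its graph in $B$.*

LEMMA 2.1. *Let $X,Y$ be non-empty Borel sets, and let $G:X\times Y\to[-\infty,\infty)$ be Borel and bounded above. Then $g(x)=\sup_yG(x,y)$ is absolutely measurable. For each $\epsilon>0$ there is an absolutely measurable $\psi:X\to Y$ with $G(x,\psi(x))\ge g(x)-\epsilon$ for all $x$.*

PROOF. The set $\{g>c\}$ is the projection of $\{G>c\}$. For each integer $k$, define $\psi$ on $\{k\epsilon<g\le(k+1)\epsilon\}$ by selecting from $\{G>k\epsilon\}$. On $\{g=-\infty\}$ let $\psi$ be constant. □

**3. The return of a policy.** Let $\pi^{sa}$ be the continuation of $\pi$ after $(s,a)$, so that $\pi^{sa}_n(\cdot\mid h)=\pi_{n+1}(\cdot\mid s,a,h)$. Conditioning on the first stage gives

$$I(\pi)(s)=\int T_aI(\pi^{sa})(s)\,d\pi_1(a\mid s).\tag{1}$$

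The policy which takes action $a$ and then starts $\pi$ afresh has return $T_aI(\pi)$. Hence

$$T_aI(\pi)\le v^*.\tag{2}$$

For $f:S\to A$ we write $T_fu(s)=T_{f(s)}u(s)$.

LEMMA 3.1. D, N. *Let $u$ be a Borel function on $S$, bounded in D and non-positive in N. Let $\pi=(f_1,f_2,\dots)$ be Markov, and let $p_n$ be the law of $s_n$ under $\pi$ when $s_1$ has law $p$. Suppose that $\epsilon_n\ge0$, that $\sum\beta^{n-1}\epsilon_n=\epsilon<\infty$, and that for each $n$*

$$T_{f_n}u\ge u-\epsilon_n\qquad p_n\text{-a.e.}$$

*Then $I(\pi)\ge u-\epsilon$ $p$-a.e.*

PROOF. For $p$-almost every $s$, the process started at $s$ almost surely satisfies $T_{f_n}u(s_n)\ge u(s_n)-\epsilon_n$ for all $n$. Fix such an $s$ and put

$$c_n=E_s^\pi\Big[\sum_{j=1}^n\beta^{j-1}r(s_j,a_j,s_{j+1})+\beta^nu(s_{n+1})\Big],\qquad c_0=u(s).$$

Conditioning on $h_n$ gives $c_n\ge c_{n-1}-\beta^{n-1}\epsilon_n$, so $c_n\ge u(s)-\epsilon$. The expectation of the sum tends to $I(\pi)(s)$ by dominated or monotone convergence. The last term tends uniformly to zero in D and is non-positive in N. Thus $I(\pi)(s)\ge\limsup c_n\ge u(s)-\epsilon$. □

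**4. Coded policies are enough.** A *code* is an array $z=(z_{nk})_{n,k\ge1}$, where $z_{nk}$ is a polynomial in $2n$ variables with rational coefficients. The set $Z$ of codes is a countable product of countable discrete spaces, hence a Borel set.

For a history $h\in[0,1]^{2n-1}$ and $0<x<1$, let

$$g_n(z,h,x)=\begin{cases}\lim_k z_{nk}(h,x)&\text{if the limit exists and lies in }A,\\ a_0&\text{otherwise.}\end{cases}$$

Define the policy $\pi^z$ by letting $\pi^z_n(\cdot\mid h)$ be the law of $g_n(z,h,\cdot)$ under Lebesgue measure $\lambda$ on $(0,1)$.

THEOREM 4.1. D, P, N.

(a) *$I(\pi^z)(s)$ is a Borel function of $(z,s)$.*

(b) *For every policy $\pi$ and every probability $p$ on $S$, there is a code $z$ with $I(\pi^z)=I(\pi)$ $p$-a.e.*

PROOF. (a) Each $g_n$ is Borel, so $\pi_n^z(\cdot\mid h)$ is a Borel conditional probability given $(z,h)$. The expected return at each stage is a finite iterated integral, hence Borel in $(z,s)$. Sum over the stages.

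(b) Let $\mu_n$ be the law of $h_n$ under $\pi$ when $s_1$ has law $p$. Consider the quantile function

$$F_n(h,x)=\min\{y\in[0,1]:\ \pi_n(A\cap[0,y]\mid h)\ge x\}.$$

We have $F_n(h,x)\le y$ exactly when $x\le\pi_n(A\cap[0,y]\mid h)$. Hence $F_n$ is Borel and $F_n(h,\cdot)$ has law $\pi_n(\cdot\mid h)$. In particular, $F_n(h,x)\in A$ for almost every $x$.

By the Weierstrass theorem, rational polynomials are dense in $L^1$ of any finite Borel measure on a cube. We can therefore choose $z_{n1},z_{n2},\dots$ converging to $F_n$ almost everywhere for $\mu_n\times\lambda$. Doing this for every $n$ defines $z$. By Fubini's theorem,

$$\pi^z_n(\cdot\mid h)=\pi_n(\cdot\mid h)\qquad\text{for }\mu_n\text{-almost every }h.$$

By induction on $n$, the history $h_n$ also has law $\mu_n$ under $\pi^z$. So the two policies, started from $p$, give the same law to the whole play. The functions $I(\pi^z)$ and $I(\pi)$ are then two versions of the conditional expectation of the total return given $s_1$. □

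**5. Measurability of the optimal return.**

THEOREM 5.1. D, P, N. *The function $v^*$ is absolutely measurable. For each $\epsilon>0$ there is an absolutely measurable $\varphi:S\to A$ with $T_\varphi v^*\ge v^*-\epsilon$ everywhere.*

PROOF. Put $G(s,a,z)=T_aI(\pi^z)(s)$. This function is bounded above, and it is Borel by Theorem 4.1(a). We claim that

$$v^*(s)=\sup_{a,z}G(s,a,z).\tag{3}$$

By (2), $G(s,a,z)\le v^*(s)$. For the converse, fix $\pi$, $s$ and $a$. Theorem 4.1(b), applied to $\pi^{sa}$ and $p=q(\cdot\mid s,a)$, gives a code $z$ with $T_aI(\pi^{sa})(s)=G(s,a,z)$. Thus every value of the integrand in (1) is at most the right side of (3), and so is $I(\pi)(s)$. This proves (3). Note that $z$ need not depend measurably on $s$ or $a$.

Now apply Lemma 2.1 with $Y=A\times Z$. It shows that $v^*$ is absolutely measurable, and gives an absolutely measurable pair $(\varphi,\zeta)$ with

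$$v^*(s)-\epsilon\le T_{\varphi(s)}I(\pi^{\zeta(s)})(s)\le T_{\varphi(s)}v^*(s).\qquad□$$

**6. Optimal and nearly optimal policies.** Theorem 5.1 contains (i). The three theorems below are (ii), (iii) and (iv).

THEOREM 6.1. D, P, N. *For every probability $p$ on $S$ and every $\epsilon>0$ there is a $(p,\epsilon)$-optimal policy which is stationary in D, semi-Markov in P, and Markov in N.*

PROOF. *D, N.* Let $\epsilon_n=(1-\beta)\epsilon$ in D and $\epsilon_n=2^{-n}\epsilon$ in N. Take $\varphi_n$ from Theorem 5.1 with error $\epsilon_n$, using the same function for all $n$ in D. To make these functions Borel, put

$$p_1=p,\qquad p_{n+1}=\int q(\cdot\mid s,\varphi_n(s))\,dp_n(s).$$

Choose a Borel set $L$, null for $\sum2^{-n}p_n$, off which $v^*$ and all the $\varphi_n$ are Borel. Set $u=v^*$ and $f_n=\varphi_n$ off $L$, and set $u=0$ and $f_n=a_0$ on $L$. Then $\pi=(f_1,f_2,\dots)$ is a Markov policy, stationary in D. When it is started from $p$, the law of $s_n$ is $p_n$.

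Since $p_n(L)=p_{n+1}(L)=0$, for $p_n$-almost every $s$ we have both $s\notin L$ and $q(L\mid s,f_n(s))=0$. At such $s$,

$$T_{f_n}u(s)=T_{\varphi_n}v^*(s)\ge u(s)-\epsilon_n.$$

Lemma 3.1 gives $I(\pi)\ge v^*-\epsilon$ $p$-a.e.

*P.* Let $v_k$ be the optimal return for the discount factor $1-1/k$. By monotone convergence for each policy, $\sup_kv_k=v^*$. Discounting cannot increase a return here, so case D gives Borel functions $f_k$ with $I(f_k^{(\infty)})\ge v_k-\epsilon/2$ $p$-a.e. Hence the bounded Borel function $w=\sup_kI(f_k^{(\infty)})$ satisfies $w\ge v^*-\epsilon/2$ $p$-a.e.

Let $k(s)$ be the least $k$ with $I(f_k^{(\infty)})(s)>w(s)-\epsilon/2$. The semi-Markov policy $a_n=f_{k(s_1)}(s_n)$ is $(p,\epsilon)$-optimal. □

THEOREM 6.2. D, P, N. *We have $v^*=\sup_aT_av^*$ everywhere. Let $w$ be any function for which all $T_aw$ are defined and $w=\sup_aT_aw$. In D, if $w$ is bounded then $w=v^*$. In P, if $w\ge0$ then $w\ge v^*$.*

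PROOF. Theorem 5.1 gives $v^*\le\sup_aT_av^*$. Given $s$, $a$ and $\epsilon>0$, take a $(q(\cdot\mid s,a),\epsilon)$-optimal policy $\pi$. By (2),

$$v^*(s)\ge T_aI(\pi)(s)\ge T_av^*(s)-\epsilon.$$

This proves the equation.

In D, the equations for $v^*$ and $w$ give $\|v^*-w\|\le\beta\|v^*-w\|$ in the supremum norm, so $w=v^*$.

In P, induction gives $T_f^n0\le w$ for every Borel $f$ and every $n$, so $I(f^{(\infty)})\le w$. The proof of Theorem 6.1, with $p$ concentrated at $s$, shows that $v^*(s)=\sup_fI(f^{(\infty)})(s)$. □

Statement (iv) allows no exceptional set. For this statement alone we need a case of the selection theorem of Blackwell and Ryll-Nardzewski [6], and we include the standard regularity proof. We write $B_s$ for the section of $B$ at $s$.

LEMMA 6.1. *Let $\kappa_s$ be a Borel conditional probability on $[0,1]$ given $s\in S$. If $B\subset S\times[0,1]$ is Borel and $\kappa_s(B_s)=1$ for all $s$, then $B$ contains the graph of a Borel function on $S$.*

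PROOF. Call a Borel set $C\subset S\times[0,1]$ *good* if, for each $\delta>0$, it contains a Borel set $K$ with compact sections such that $\kappa_s(C_s\setminus K_s)\le\delta$ for all $s$. Closed sets are good.

Given good sets $C^1,C^2,\dots$, choose such a $K^j\subset C^j$ with error $\delta2^{-j-1}$. Then $\bigcap K^j$ serves for $\bigcap C^j$. For $\bigcup C^j$, use the set with sections $\bigcup_{j\le n(s)}K^j_s$, where $n(s)$ is the least integer making the error at $s$ at most $\delta$. The function $n(s)$ is finite and Borel. So the good sets are closed under countable intersections and unions, and every Borel set is good.

Take such a $K\subset B$ with error $1/2$, and put $f(s)=\inf\{y:\kappa_s(K_s\cap[0,y])>0\}$. The infimum may be taken over rational $y$, so $f$ is Borel. Every neighborhood of $f(s)$ meets the compact set $K_s$, so $f(s)\in K_s$. □

THEOREM 6.3. D, N. *If some policy is optimal, then some stationary policy is optimal.*

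PROOF. Let $\pi$ be optimal. Then $v^*=I(\pi)$ is Borel, and so is $B=\{(s,a):T_av^*(s)=v^*(s)\}$. By (1),

$$v^*(s)\le\int T_av^*(s)\,d\pi_1(a\mid s).$$

By Theorem 6.2 the integrand never exceeds $v^*(s)$. Hence $\pi_1(B_s\mid s)=1$ for every $s$. (When $v^*(s)=-\infty$ we have $B_s=A$.)

Lemma 6.1 gives a Borel $f:S\to A$ with $T_fv^*=v^*$. Apply Lemma 3.1 to $f^{(\infty)}$, with $u=v^*$, $\epsilon_n=0$, and $p$ concentrated at an arbitrary state. □

**7. Comments.** Some form of the theorem quoted in Section 2 is unavoidable. Given a Borel set $B\subset X\times Y$, consider the problem which pays $0$ for action $y$ at state $x$ if $(x,y)\in B$, pays $-1$ otherwise, and then stops. Here (i) says that the projection of $B$ is absolutely measurable, and (ii) gives an almost everywhere selection from $B$. The quoted theorem thus handles a single choice from a Borel set. Theorem 4.1 and equation (3) reduce the supremum over all policies, for the infinite future, to such a choice.

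The ingredients have the following sources.

- Realizing a random action as a function of a uniform variable is standard; see Aumann [2].
- Indexing functions of bounded Baire class by sequences is classical. Aumann [1] showed that the Borel functions on an interval cannot all be placed in one jointly measurable family, which is why Theorem 4.1 works modulo null sets.
- Selection from a separable space of controls, rather than from a set of laws, is used in continuous time by Soner and Touzi [13]. This is the closest precedent we know for Section 5. Their controls live on one fixed probability space. Here the measures $q(\cdot\mid s,a)$ may be mutually singular, and the codes serve all of them at once.
- Lemma 3.1 is the argument of [15], Theorem 6.1, which draws on Dubins and Savage [8].
- Policies built from non-Borel selectors appear in [7] and [14]. Making them Borel by a change on a null set is standard ([16], Remark 3.1).
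- The passage from D to P by letting the discount factor tend to one goes back to Blackwell [5].

Our contribution is the use of coded policies to obtain (3), and with it Theorem 5.1, before any reduction of the class of policies. We have not found this argument in the literature.

We do not reprove the other results of [15], such as its domination theorems and improvement routines, and the argument above does not need them. In case P, statement (ii) was later strengthened to stationary policies by Frid [9]; we prove it only in Strauch's form.

REFERENCES

[1] AUMANN, R. J. (1961). Borel structures for function spaces. *Illinois J. Math.* **5** 614–630.

[2] AUMANN, R. J. (1964). Mixed and behavior strategies in infinite extensive games. In *Advances in Game Theory*, Ann. of Math. Studies **52** 627–650. Princeton Univ. Press.

[3] BERTSEKAS, D. P. and SHREVE, S. E. (1978). *Stochastic Optimal Control: The Discrete Time Case.* Academic Press, New York.

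[4] BLACKWELL, D. (1965). Discounted dynamic programming. *Ann. Math. Statist.* **36** 226–235.

[5] BLACKWELL, D. (1967). Positive dynamic programming. *Proc. Fifth Berkeley Symp. Math. Statist. Probab.* **1** 415–418.

[6] BLACKWELL, D. and RYLL-NARDZEWSKI, C. (1963). Non-existence of everywhere proper conditional distributions. *Ann. Math. Statist.* **34** 223–225.

[7] BLACKWELL, D., FREEDMAN, D. and ORKIN, M. (1974). The optimal reward operator in dynamic programming. *Ann. Probab.* **2** 926–941.

[8] DUBINS, L. E. and SAVAGE, L. J. (1965). *How to Gamble If You Must.* McGraw-Hill, New York.

[9] FRID, E. B. (1970). On a problem of D. Blackwell from the theory of dynamic programming. *Theory Probab. Appl.* **15** 719–722.

[10] KECHRIS, A. S. (1995). *Classical Descriptive Set Theory.* Springer, New York.

[11] LIGHT, B. (2023, revised 2026). The principle of optimality in dynamic programming: a pedagogical note. arXiv:2302.08467.

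[12] MAITRA, A. and SUDDERTH, W. (1992). The optimal reward operator in negative dynamic programming. *Math. Oper. Res.* **17** 921–931.

[13] SONER, H. M. and TOUZI, N. (2002). Dynamic programming for stochastic target problems and geometric flows. *J. Eur. Math. Soc.* **4** 201–236.

[14] SHREVE, S. E. and BERTSEKAS, D. P. (1979). Universally measurable policies in dynamic programming. *Math. Oper. Res.* **4** 15–30.

[15] STRAUCH, R. E. (1966). Negative dynamic programming. *Ann. Math. Statist.* **37** 871–890.

[16] YU, H. (2022). On strategic measures and optimality properties in discrete-time stochastic control with universally measurable policies. arXiv:2206.06492.
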